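# Scalar Zero-Gradient-Sum Optimization with Cost-Independent Path Lengths

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask how far the agents of the zero-gradient-sum (ZGS) algorithm travel on their way to the optimum. Consider a scalar decision variable, smooth strongly convex local costs, and a connected undirected graph with Laplacian $L$. Under continuous communication, we show that the path of agent $v$ has length at most $\sqrt{R_v\,x(0)^\top Lx(0)}$, where $R_v$ is the largest effective resistance from $v$. The bound involves no curvature of the costs, and its constant is optimal on every graph. Relative to the spread of the local minimizers, the length is $O(N\log^2N)$ for $N$ agents and unit weights, which is tight up to the logarithms, and $O(N^3\log^2N)$ for arbitrary weights. Under the dynamic and static triggering laws of Du et al., with any fixed parameters, no curvature-independent bound holds even for three agents. We give a local, Zeno-free triggering law that converges exponentially and retains the bounds up to a factor arbitrarily close to one. For vector variables, dependence on the curvature is unavoidable.**

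## I. Introduction

In distributed optimization, agents on a graph minimize the sum of their private costs by exchanging estimates with their neighbors. The zero-gradient-sum (ZGS) algorithm of Lu and Tang [1] is a simple continuous-time method for this task. Each agent starts at its own minimizer and follows a consensus input multiplied by the inverse of its own Hessian.

Event-triggered implementations replace the continuous exchange by occasional broadcasts [2], [3]. In particular, Du, Yi, George, Johansson and Yang [3] proved that the ZGS algorithm converges exponentially under a dynamic triggering law that uses no information about the costs.

These results describe how fast the estimates converge, but not how far they travel. The path length is the total actuation when an estimate is applied as a set point. It also limits the number of broadcasts that report a change of a given size. Since the inverse Hessians give the agents widely different and changing speeds, one may expect an agent with a flat cost to be dragged back and forth many times.

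Known length estimates do not exclude this.

- Hendrickx and Tsitsiklis [4] proved that cut-balanced consensus systems have paths of finite length. Their argument uses powers, up to the number of agents, of a reciprocity constant. For the scalar ZGS algorithm, this constant is the ratio of the largest to the smallest curvature.
- Chazelle's $s$-energy [5], [6] bounds the motion of averaging systems on switching graphs by $(3/\rho)^{N-1}$, where $\rho$ is a lower bound on the nonzero averaging weights. The polynomial bounds in [5] need a fixed stationary distribution and also depend on $\rho$.
- Güntürk and Thao [7] bounded the total displacement of relaxed projections applied in arbitrary order. Their constant depends on the angles between the subspaces.
- Gupta, Balakrishnan and Ramdas [8] bounded the length of gradient flows in terms of the condition number or the dimension.

*Statement of Contributions:* For a scalar variable, a connected undirected graph and the costs considered in [3], we prove the following.

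1. Under continuous communication, the whole path of an agent obeys the same sharp effective-resistance bound as its net displacement (Theorem 1 and Corollary 1).
2. The length is at most a polynomial in $N$ times the spread of the local minimizers, uniformly over costs, graphs and weights (Theorem 2 and Corollary 1).
3. Under the triggering laws of [3], the length can grow in proportion to the curvature ratio (Theorem 3).
4. A sector triggering law, which also uses no information about the costs, retains both bounds, the first up to a factor arbitrarily close to one (Theorem 4).

In contrast with [4]–[8], the first bound has the optimal constant on every graph, and the second is polynomial in $N$ with no dependence on speeds, weights or angles. The closest idea known to us is the potential of Coppersmith, Tetali and Winkler [9] for two adversarially scheduled random walks. One of our two potentials is adapted from theirs. The other is the value of an obstacle problem, of the kind used for divisible sandpiles [10].

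Section II collects facts on electrical networks, and Section III states the problem. Sections IV and V treat continuous and event-triggered communication. Section VI gives examples on sharpness and on vector variables, and Section VII concludes.

## II. Preliminaries

Throughout, the graph is connected and undirected, with nodes $\{1,\dots,N\}$, $N\ge2$, and weights $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$. Its Laplacian $L$ has diagonal entries $d_i=\sum_ja_{ij}$ and eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. We write $b_i$ for the $i$th unit vector, and
$$E(x)=x^\top Lx,\qquad \operatorname{osc}(x)=\max_ix_i-\min_ix_i .$$
Inequalities and absolute values of vectors are entrywise.

For a node $v$, the Green matrix $G_v$ is obtained by deleting row and column $v$ of $L$, inverting, and restoring that row and column as zeros. It is symmetric, positive semidefinite and entrywise nonnegative, and $(G_v)_{jj}$ is the effective resistance $R_{vj}$ [11, Ch. 2]. With $R_v=\max_jR_{vj}$, we therefore have
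$$0\le (G_v)_{ij}\le R_v,\qquad G_vLz=z-z_v\mathbf 1\quad\text{for all } z. \tag{1}$$
If $\mathbf 1^\top z=0$, then $z$ lies in the range of $L$, and (1) gives
$$z^\top G_vz=\max_{p\in\mathbb R^N}\big(2z^\top p-E(p)\big). \tag{2}$$
In particular, this value does not depend on $v$. Taking $z=b_v-b_j$ yields
$$(x_v-x_j)^2\le R_{vj}E(x), \tag{3}$$
and the choice $x=b_v$ shows that $d_vR_v\ge1$.

Let $u=-Lx$ and $M=\|u\|_1$. The positive and negative parts of $u$ each have sum $M/2$. Hence, for every $v$,
$$E(x)=u^\top G_vu\le\tfrac12R_vM^2,\qquad E(x)=-u^\top x\le\tfrac12M\operatorname{osc}(x). \tag{4}$$

## III. Problem Formulation and Motivation

Agent $i$ holds a cost $f_i:\mathbb R^n\to\mathbb R$ with minimizer $x_i^*$, and $x^*$ denotes the minimizer of $\sum_if_i$. We keep the hypothesis of [1], [3].

**Assumption 1.** *Each $f_i$ has a locally Lipschitz Hessian, and $\nabla^2f_i\succeq m_iI$ for some $m_i>0$.*

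The ZGS algorithm with gain $\gamma>0$ is
$$\dot x_i=\gamma\big(\nabla^2f_i(x_i)\big)^{-1}\hat u_i,\qquad \hat u_i=\sum_ja_{ij}(\hat x_j-\hat x_i),\qquad x_i(0)=x_i^*. \tag{5}$$
Here $\hat x_i$ is the state that agent $i$ last broadcast, and all agents broadcast at time $0$. The case $\hat x\equiv x$ is called the *ZGS flow*, and it converges to $x^*$ [1]. In every case $\sum_i\hat u_i=0$, so $\sum_i\nabla f_i(x_i(t))=0$ for all $t$.

Put $e_i=\hat x_i-x_i$ and $\hat q_i=\frac12\sum_ja_{ij}\|\hat x_j-\hat x_i\|^2$. The dynamic law of [3] uses the variable
$$\dot\chi_i=-\beta_i\chi_i-\delta_i\Big(d_i\|e_i\|^2-\frac{\sigma_i}2\hat q_i\Big), \tag{6}$$
and agent $i$ broadcasts as soon as
$$d_i\|e_i\|^2\ge\frac{\sigma_i}2\hat q_i+\eta_i,\qquad \eta_i=\chi_i/\theta_i . \tag{7}$$
The admissible parameters are $\chi_i(0),\beta_i>0$, $\delta_i\in[0,1]$, $\sigma_i\in(0,1)$ and $\theta_i>(1-\delta_i)/\beta_i$. The static law of [3] is the same test with $\eta_i\equiv0$.

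We study the path length
$$\ell_v=\int_0^\infty\|\dot x_v(t)\|\,dt .$$
The laws of [3] achieve convergence without knowing the curvatures. It is therefore natural to ask whether $\ell_v$ can also be bounded in terms of the graph and the local minimizers alone, and whether such a bound survives event-triggering. Except in Example 3, we take $n=1$.

## IV. Path Length under Continuous Communication

We work with a discrete process that covers both the ZGS flow and the triggering law of Section V. Let $\sigma\in(0,\frac12]$ and $\omega=1-\sigma$. A *$\sigma$-relaxation* is a sequence $z^0,z^1,\dots$ in $\mathbb R^N$ with
$$z_i^{k+1}=z_i^k+\alpha_i^k\,u_i^k/d_i,\qquad u^k=-Lz^k,\qquad 0\le\alpha_i^k\le\sigma. \tag{8}$$
The coefficients $\alpha_i^k$ are otherwise arbitrary. We write
$$\tau^k=|z^{k+1}-z^k|,\quad \nu^k=|u^k|,\quad \tilde\nu^k=\nu^k-L\tau^k,\quad M_k=\mathbf 1^\top\nu^k,\quad E_k=E(z^k).$$

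**Lemma 1.** *In a $\sigma$-relaxation, all entries stay between $\min_iz_i^0$ and $\max_iz_i^0$. Moreover,*
$$\nu^{k+1}\le\tilde\nu^k,\qquad \mathbf 1^\top\tilde\nu^k=M_k, \tag{9}$$
$$E_{k+1}\le E_k-2\omega\,(\nu^k)^\top\tau^k. \tag{10}$$
*In particular, $M_k$ and $E_k$ are nonincreasing.*

*Proof:* Each new entry is a convex combination of old ones. Let $\Delta=z^{k+1}-z^k$. We have $u_i^{k+1}=(1-\alpha_i^k)u_i^k+\sum_ja_{ij}\Delta_j$ and $\alpha_i^k\nu_i^k=d_i\tau_i^k$. The triangle inequality and $\mathbf 1^\top L=0$ give (9). Finally, $E_{k+1}=E_k-2(\nu^k)^\top\tau^k+E(\Delta)$, and $E(\Delta)\le2\sum_id_i\Delta_i^2\le2\sigma(\nu^k)^\top\tau^k$. ■

Inequality (10) controls the motion of agent $v$ only while $\nu_v^k$ is large. The next lemma charges that motion to the energy dissipated in the whole network.

**Lemma 2.** *Consider a $\sigma$-relaxation, indices $k_0<k_1$ and a number $0<\Lambda<M_{k_1-1}$. Let $\nu^{k_1}\le\nu^\circ\le\tilde\nu^{k_1-1}$, and suppose that $M^\circ=\mathbf 1^\top\nu^\circ\ge\Lambda$. Then, for every $v$,*
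$$\sum_{k=k_0}^{k_1-1}\tau_v^k\le\frac{\Lambda\,(\nu^\circ)^\top G_v\nu^\circ}{2(M^\circ)^2}+\frac{E_{k_0}-E_{k_1}}{2\omega\Lambda}. \tag{11}$$

*Proof:* For $\nu\ge0$ with $M=\mathbf 1^\top\nu\ge\Lambda$, define
$$P(\nu)=\sup_{p\ge0}\Big(\Lambda p_v-\frac\Lambda2E(p)-\nu^\top p\Big).$$
The choice $p=0$ shows that $P\ge0$. For $p\ge0$ we have $\nu^\top p\ge\Lambda\nu^\top p/M$. Applying (2) to $z=b_v-\nu/M$ and using $G_vb_v=0$, we get
$$0\le P(\nu)\le\frac{\Lambda\,\nu^\top G_v\nu}{2M^2}. \tag{12}$$

If $M>\Lambda$, the supremum is attained. Indeed, write $p=\bar p+t\mathbf 1$ with $\min_i\bar p_i=0$ and $t\ge0$. The term $t\mathbf 1$ lowers the objective by $t(M-\Lambda)$, and by (3), $E(\bar p)$ is at least a positive multiple of $\|\bar p\|^2$.

Let $k_0\le k<k_1$, so that $M_k>\Lambda$, and let $p$ be a maximizer for $\nu^k$. No partial derivative of the objective is positive at $p$, which means that
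$$Lp\ge b_v-\nu^k/\Lambda .$$
Put $\nu'=\nu^{k+1}$ if $k<k_1-1$, and $\nu'=\nu^\circ$ if $k=k_1-1$. In both cases $\nu^k-\nu'\ge L\tau^k$. Using the same $p$ in the definition of $P(\nu')$ gives
$$P(\nu')-P(\nu^k)\ge(\nu^k-\nu')^\top p\ge(\tau^k)^\top Lp\ge\tau_v^k-(\nu^k)^\top\tau^k/\Lambda .$$
Summing over $k$ and applying (10) and (12) proves (11). ■

**Theorem 1.** *Every $\sigma$-relaxation satisfies, for every $v$,*
$$\sum_{k\ge0}\tau_v^k\le\frac{\sqrt{R_vE(z^0)}}{1-\sigma}. \tag{13}$$

*Proof:* Write $R=R_v$ and $G=G_v$. Lemma 2 will cover the steps at which $M_k$ is large. For the remaining steps we use the function
$$Q(\mathcal E,\nu)=\frac1{2M}\Big(\frac{\mathcal E+RM^2}{\omega}-\nu^\top G\nu\Big),\qquad M=\mathbf 1^\top\nu,$$
defined for $\mathcal E\ge0$ and nonzero $\nu\ge0$. By (1), $Q\ge0$.

First, let $M_k>0$. Since $G$ is positive semidefinite, (1) gives
$$(\tilde\nu^k)^\top G\tilde\nu^k\ge(\nu^k)^\top G\nu^k-2(\nu^k)^\top\tau^k+2M_k\tau_v^k .$$
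Together with (9) and (10), this implies
$$Q(E_{k+1},\tilde\nu^k)\le Q(E_k,\nu^k)-\tau_v^k. \tag{14}$$

Next, we show that $Q(E_k,\cdot)$ is nondecreasing on the convex set of nonzero $\nu\ge\nu^k$. With $h=\nu/M$,
$$2\frac{\partial Q}{\partial\nu_j}=\frac1\omega\Big(R-\frac{E_k}{M^2}\Big)+(h-b_j)^\top G(h-b_j)-R_{vj}.$$
The entries of $h-b_j$ sum to zero, so by (2) we may replace $G$ by $G_j$ in the middle term. That term then equals $h^\top G_jh$. Since $G_j$ is entrywise nonnegative and $\nu\ge|u^k|$,
$$h^\top G_jh\ge (u^k)^\top G_ju^k/M^2=E_k/M^2 .$$
Therefore, by (4),
$$2\frac{\partial Q}{\partial\nu_j}\ge\Big(\frac1\omega-1\Big)\Big(R-\frac{E_k}{M^2}\Big)\ge0 .$$
The sequence is constant once $M_k=0$. Hence (9), (14) and this monotonicity give, for every $K$,
$$\sum_{k\ge K}\tau_v^k\le Q(E_K,\nu)\qquad\text{for every nonzero }\nu\ge\nu^K. \tag{15}$$

We now join the two estimates. We may assume $E_0>0$. Set $\Lambda=\sqrt{E_0/R}$, so that $\Lambda<M_0$ by (4). If $M_k>\Lambda$ for all $k$, then Lemma 2 with $\nu^\circ=\nu^{k_1}$ bounds every partial sum by $\Lambda R/2+E_0/(2\omega\Lambda)$, and (13) follows.

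Otherwise, let $K\ge1$ be the first index with $M_K\le\Lambda$. The segment from $\nu^K$ to $\tilde\nu^{K-1}$ contains a vector $\nu^\circ$ with $\mathbf 1^\top\nu^\circ=\Lambda$. Add (11), with $k_0=0$ and $k_1=K$, to (15) with $\nu=\nu^\circ$. The terms containing $(\nu^\circ)^\top G\nu^\circ$ and $E_K$ cancel, leaving
$$\sum_{k\ge0}\tau_v^k\le\frac{E_0+R\Lambda^2}{2\omega\Lambda}=\frac{\sqrt{RE_0}}\omega .\qquad■$$

**Remark 1.** *For $\omega=1$, $Q(E_k,\nu^k)$ is an averaged form of the two-token potential of [9], in which only moves from $v$ are counted. The positive and negative parts of $u^k$ play the roles of the two tokens. Used alone, it gives the bound $R_vM_0/2$ as $\sigma\to0$, which is linear in the resistance. The square root comes from Lemma 2.*

The product $R_vE(z^0)$ can be arbitrarily large compared with $\operatorname{osc}(z^0)^2$ when the weights are uneven. The next theorem removes this dependence. Define
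$$S_w=\min\big\{\log_2(d_wR_w)+6,\ (N-1)(\log_2N+10)\big\}.$$

**Theorem 2.** *Every $\sigma$-relaxation satisfies, for every $v$ and every $c\in\mathbb R$,*
$$\sum_{k\ge0}\tau_v^k\le3\sum_{w=1}^NS_w^2\,|z_w^0-c|. \tag{16}$$

*Proof:* For fixed coefficients $\alpha_i^k$, the recursion (8) is linear and leaves constant vectors unchanged. It therefore suffices to prove the bound $3S_w^2$ when $z^0=b_w$. In this case $z^k\in[0,1]^N$ and $M_0=2d_w$.

Fix a horizon $K$ and put $Y=1+\sum_{k<K}\tau_w^k$. Since $\nu^0=2d_wb_w-Lb_w$, (1) gives $G_w\nu^0=\mathbf 1-b_w$. By (1) and (9),
$$G_w\nu^{k+1}\le G_w\nu^k-\tau^k+\tau_w^k\mathbf 1 .$$
Consequently,
$$\sum_{j<k}\tau^j+G_w\nu^k\le Y\mathbf 1\qquad(k\le K). \tag{17}$$
Thus no agent travels farther than $Y$ in the first $K$ steps, and it remains to show that $Y\le3S_w^2$. Inequality (17) also gives $(\nu^k)^\top G_w\nu^k\le YM_k$, which we now insert into Lemma 2.

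For $s=0,1,\dots$, let $\mu_s=2^{-s}d_w$. Stage $s$ consists of the indices $k<K$ with $\mu_s<M_k\le2\mu_s$. An index that belongs to no stage has $M_k=0$ and contributes no motion.

A nonempty stage is an interval $\{k_0,\dots,k_1\}$. Put $\varepsilon_s=E_{k_0}/\mu_s$, which lies in $(0,1]$ by (4). If $k_0<k_1$, apply Lemma 2 at node $w$ with $\nu^\circ=\nu^{k_1}$ and $\Lambda=\mu_s\sqrt{\varepsilon_s/Y}\le\mu_s$. Since $\omega\ge\frac12$,
$$\sum_{k=k_0}^{k_1-1}\tau_w^k\le\frac{\Lambda Y}{2\mu_s}+\frac{\varepsilon_s\mu_s}\Lambda=\frac32\sqrt{Y\varepsilon_s}.$$
The last step of the stage satisfies $\tau_w^{k_1}\le\sigma M_{k_1}/(2d_w)\le2^{-s-1}$. Let $S=\sum_s\sqrt{\varepsilon_s}$, summed over the nonempty stages. Then
$$Y\le2+\tfrac32S\sqrt Y\le2+\tfrac12Y+\tfrac98S^2,\qquad\text{so}\qquad Y\le4+\tfrac94S^2. \tag{18}$$

We bound $S$ in two ways. First, (4) gives $\varepsilon_s\le\min\{1,\,2^{1-s}d_wR_w\}$. At most $\log_2(d_wR_w)+2$ values of $s$ have $2^{1-s}d_wR_w>1$. The other values contribute at most $\sum_{j\ge0}2^{-j/2}<3.5$. Hence $S\le\log_2(d_wR_w)+6$.

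Second, let $c_j$ be the coordinates of $z^{k_0}$ in an orthonormal eigenbasis of $L$. Then $c_j^2\le N$ and $\lambda_j|c_j|\le\|u^{k_0}\|_2\le2\mu_s$. Since $E_{k_0}=\sum_{j\ge2}\lambda_jc_j^2$ and $\varepsilon_s\le1$,
$$\sqrt{\varepsilon_s}\le\sum_{j=2}^N\min\Big\{1,\ \sqrt{N\lambda_j/\mu_s},\ \sqrt{4\mu_s/\lambda_j}\Big\}.$$
For each $j$, at most $\log_2N+3$ values of $s$ satisfy $\lambda_j/4<\mu_s<N\lambda_j$. The two remaining geometric tails contribute less than $3.5$ each. Hence $S\le(N-1)(\log_2N+10)$.

Thus $S\le S_w$. As $S_w\ge6$, (18) gives $Y\le3S_w^2$ for every horizon $K$. ■

**Corollary 1.** *Let $n=1$ and let Assumption 1 hold. The ZGS flow satisfies, for every $v$ and every $c\in\mathbb R$,*
$$\ell_v\le\sqrt{R_vE(x(0))},\qquad \ell_v\le3\sum_wS_w^2\,|x_w^*-c|. \tag{19}$$
*In particular,*
$$\ell_v\le\operatorname{osc}(x(0))\cdot\begin{cases}6N(\log_2N+3)^2&\text{for unit edge weights},\\[2pt] \frac32N^3(\log_2N+10)^2&\text{for arbitrary weights}.\end{cases} \tag{20}$$

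*Proof:* The Euler scheme with step $h$ is (8) with $\alpha_i^k=h\gamma d_i/f_i''(z_i^k)\le h\gamma d_i/m_i$. For small $h$, it is a $\sigma$-relaxation with $\sigma=O(h)$. The iterates stay in a compact box, and the vector field is locally Lipschitz with linear growth. The Euler polygons therefore converge to the flow uniformly on bounded intervals. Total variation is lower semicontinuous, so Theorems 1 and 2 give (19).

For (20), take $c$ midway between the extreme local minimizers. For unit weights, also use $d_w,R_w\le N$. ■

**Remark 2.** *The optimum $x^*$ lies between the extreme local minimizers, so (3) gives $|x_v^*-x^*|\le\sqrt{R_vE(x(0))}$. Corollary 1 says that this bound remains valid, with the same constant, when every reversal of direction is counted.*

## V. Path Length under Event-Triggered Communication

The threshold in (7) stays large when the neighbors of an agent disagree with each other, even if the agent is close to their average. A fast agent can then overshoot this average again and again.

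**Theorem 3.** *Consider the path $1-2-3$ with unit weights. Fix $\gamma$, and fix either the dynamic or the static law of [3] with any admissible parameters. There are $y,T>0$, depending only on these choices, such that for every $m>0$ the costs*
$$f_1=\tfrac12(x+1)^2,\qquad f_2=\tfrac m2(x-y)^2,\qquad f_3=\tfrac12(x-1)^2$$
*give $\int_0^T|\dot x_2|\,dt\ge\gamma yT/m$.*

*Proof:* Let $\bar\eta=\eta_2(0)$, and define
$$r(s,\eta)=\sqrt{\frac{\sigma_2(1+s^2)}4+\frac\eta2},\qquad y=\sqrt{\frac{\sigma_2+2\bar\eta}{16-\sigma_2}},\qquad J=\Big[\frac y2,\frac{3y}2\Big].$$
Then $r(y,\bar\eta)=2y$, and $0<\partial r/\partial s<\frac12$ on $J$. The map $s\mapsto r(s,\bar\eta)-s$ is thus a strict contraction on $J$ that fixes its midpoint. By continuity, there is $\zeta>0$ such that
$$r(s,\eta)-s\in J\qquad\text{whenever } s\in J,\ \eta\ge0,\ |\eta-\bar\eta|\le\zeta. \tag{21}$$

Let $T^*$ be the first positive time at which agent 1 or 3 broadcasts or $|\eta_2-\bar\eta|=\zeta$. Write $\xi=\hat x_2$. Before $T^*$ we have $\hat q_2=1+\xi^2$ and $\dot x_2=-2\gamma\xi/m$. By (7), each broadcast of agent 2 replaces $\xi$ by $\xi-\operatorname{sign}(\xi)\,r(|\xi|,\eta_2)$. Initially $\xi=y$, so (21) gives $|\xi|\in J$ before $T^*$. These broadcasts do not accumulate, since each requires a displacement of at least $y$ at speed at most $3\gamma y/m$.

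We next bound $T^*$ from below independently of $m$. Before $T^*$, (6) and (7) bound $|\dot\eta_2|$ by a constant independent of $m$. Agents 1 and 3 move at speed at most $\gamma(1+3y/2)$. For $t<\min\{1,T^*\}$, their thresholds in (7) have a positive lower bound independent of $m$:

- For the dynamic law, this follows from $\dot\chi_i\ge-(\beta_i+\delta_i/\theta_i)\chi_i$.
- For the static law, $y^2<1/15$. Hence $|\xi|<\frac12$ and $\hat q_1,\hat q_3\ge\frac18$.

Thus $T^*\ge T$ for some $T>0$ independent of $m$. On $[0,T)$ we have $|\dot x_2|\ge\gamma y/m$. ■

For the same costs, Corollary 1 bounds the length under continuous communication by $\sqrt{2+2y^2}$. When $m$ is small, almost all of the motion of agent 2 is therefore caused by the triggering law.

To prevent this, we keep the unreported displacement aligned with the current input. Fix $\sigma\in(0,\frac12)$ and define the sector
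$$I_i(s)=\{\alpha\hat u_i/d_i:\ 0\le\alpha\le s\}.$$
Under the *sector law*, agent $i$ broadcasts in two situations:

- **(S1)** $\hat u_i\ne0$, and $x_i-\hat x_i$ reaches $\sigma\hat u_i/d_i$.
- **(S2)** The agent has just received a broadcast, and $x_i-\hat x_i\notin I_i(\sigma/2)$ for the updated $\hat u_i$.

At an event instant, the agents satisfying (S1) broadcast first. Rule (S2) is then applied in any order until it requires no further broadcast. An agent that has broadcast has $x_i=\hat x_i$, so it broadcasts at most once per instant.

Thresholds proportional to $|\hat u_i|$ appear in [12], and rebroadcasting upon reception appears in [13]. The feature needed here is that the sector is one-sided.

**Theorem 4.** *Let $n=1$ and let Assumption 1 hold. Algorithm (5) with the sector law has the following properties.*

1. *There are at most $(2\gamma T/\sigma)\sum_id_i/m_i$ event instants in $(0,T]$. In particular, there is no Zeno behavior.*
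2. *All states remain in $\mathcal I=[\min_ix_i^*,\max_ix_i^*]$, and*
$$\ell_v\le\frac{\sqrt{R_vE(x(0))}}{1-\sigma}.$$
*The second bound in (19) and the bounds (20) hold unchanged.*
3. *Every $x_i(t)$ converges to $x^*$ exponentially, with rate at least $\gamma(1-2\sigma)\lambda_2/\Theta$, where $\Theta=\max_i\max_{\mathcal I}f_i''$.*

*Proof:* We first show that, outside the processing of an event instant,
$$x_i-\hat x_i=\alpha_i\hat u_i/d_i\qquad\text{with }\alpha_i\in[0,\sigma], \tag{22}$$
where $\alpha_i=0$ if $\hat u_i=0$. This holds at time $0$. Between event instants, $\hat u_i$ is constant. If it is zero, the agent rests. Otherwise $\dot\alpha_i=\gamma d_i/f_i''(x_i)\in(0,\gamma d_i/m_i]$, and (S1) acts when $\alpha_i=\sigma$. After an event instant, every agent that sent or received a broadcast has $\alpha_i\in[0,\sigma/2]$, and nothing changes for the others. This proves (22).

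Before each of its (S1) broadcasts, agent $i$ must raise $\alpha_i$ continuously from at most $\sigma/2$ to $\sigma$. This takes time at least $\sigma m_i/(2\gamma d_i)$. Every event instant contains an (S1) broadcast, so item 1 follows.

Let $z^0=x(0)$, and let $z^k$ be the vector $\hat x$ just after the $k$th event instant. Apply (22) just before the next instant, when $\hat u=-Lz^k$. Whichever agents broadcast, $z^{k+1}$ arises from $z^k$ by a step (8), with coefficient zero for the silent agents. Likewise, $x(t)$ arises from $\hat x(t)$ by one more such step.

By (22), whenever $x_i-\hat x_i$ is nonzero it has the sign of $\dot x_i$. Thus $x_i$ is monotone between its own broadcasts. Its length on $[0,t]$ therefore equals that of the $i$th coordinate of the $\sigma$-relaxation $z^0,\dots,\hat x(t),x(t),x(t),\dots$. Lemma 1 and Theorems 1 and 2 give item 2.

For item 3, we use the Lyapunov function of [1], [3],
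$$V=\sum_i\big(f_i(x^*)-f_i(x_i)-f_i'(x_i)(x^*-x_i)\big)\ge\sum_i\frac{m_i}2(x_i-x^*)^2 .$$
The Cauchy–Schwarz inequality gives $\sum_i\hat u_i^2/d_i\le2E(\hat x)$, and (10) gives $E(x)\le E(\hat x)$. Hence
$$\dot V=\gamma\sum_i(x_i-x^*)\hat u_i=-\gamma E(\hat x)+\gamma\sum_i\frac{\alpha_i\hat u_i^2}{d_i}\le-\gamma(1-2\sigma)E(x).$$
Since $\sum_if_i'(x_i)=0$ and $x^*$ is optimal, replacing $x^*$ in $V$ by the mean $\bar x\in\mathcal I$ of the states cannot decrease $V$. Therefore
$$V\le\frac\Theta2\sum_i(x_i-\bar x)^2\le\frac{\Theta}{2\lambda_2}E(x).$$
It follows that $\dot V\le-2\gamma(1-2\sigma)\lambda_2V/\Theta$, which proves item 3. ■

**Remark 3.** *By item 2, agent $v$ makes at most $\sqrt{R_vE(x(0))}/((1-\sigma)r)$ broadcasts that change its value by $r$ or more, whatever the curvatures. The bound in item 1 on all event instants does depend on the curvatures. We do not claim a minimum time between (S2) broadcasts.*

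## VI. Examples

**Example 1 (optimality on every graph).** Given $v$, choose $j$ with $R_{vj}=R_v$, and let $x(0)=G_jb_v$. Then $x_j^*=0$ and $x_v^*=E(x(0))=R_v$. Take $f_i=\frac{m_i}2(x-x_i^*)^2$ and let $m_j\to\infty$ with the other $m_i$ fixed. Then $x^*\to0$, so the ZGS flow satisfies
$$\ell_v\ge|x_v^*-x^*|\to R_v=\sqrt{R_vE(x(0))}.$$
The constant in the first bound of (19) is thus optimal for every weighted graph and every agent.

**Example 2 (linear growth in $N$).** Take the path $1-2-\dots-N$ with unit weights and $\gamma=1$. Let $f_i=\frac12\epsilon^{-i}(x-x_i^*)^2$ with $0<\epsilon<1$, where the $x_i^*$ alternate between $0$ and $1$. Along the ZGS flow, $x_1(t)=\mathbb E\,x^*_{X_t}$, where $X$ is the Markov chain that starts at $1$ and jumps from $i$ to each neighbor at rate $\epsilon^i$.

The jump chain is the simple random walk, so the mean time to reach node $k$ is $O(\epsilon^{1-k})$. The rate of leaving $k$ is at most $2\epsilon^k$. Hence $x_1(\epsilon^{1/2-k})\to x_k^*$ as $\epsilon\to0$, for $k=1,\dots,N$. It follows that
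$$\liminf_{\epsilon\to0}\ell_1\ge N-1,\qquad\text{while }\operatorname{osc}(x(0))=1 .$$
The unit-weight bound in (20) is therefore tight up to a factor $O(\log^2N)$. Since $R_1=E(x(0))=N-1$, these oscillating paths also attain the first bound of (19) in the limit.

**Example 3 (vector variables).** Join two agents by a unit edge. For $0<\varphi\le1$, give them the costs
$$f_\pm(\xi_1,\xi_2)=\tfrac12\big(\xi_2\mp(1-\varphi\xi_1)\big)^2+\tfrac12\varphi^2\xi_1^2 .$$
The local minimizers are $(0,\pm1)$, whereas $x^*=(1/(2\varphi),0)$. Both Hessians have determinant $\varphi^2$ and trace $1+2\varphi^2$, so their common condition number satisfies $\kappa\le9/\varphi^2$. Each agent travels at least $1/(2\varphi)\ge\sqrt\kappa/6$. No curvature-independent bound is therefore possible for $n\ge2$.

The order $\sqrt\kappa$ is the worst possible, by the usual length argument for gradient flows (see [8]). Suppose that $mI\preceq\nabla^2f_i\preceq\kappa mI$ for all $i$. Let $H$ be the block-diagonal matrix of the Hessians, and put $u=-(L\otimes I)x$, $E=-x^\top u$ and $D=u^\top H^{-1}u$. Along the ZGS flow,
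$$\dot E=-2\gamma D,\qquad \|\dot x\|^2\le\gamma^2D/m,\qquad D\ge\lambda_2E/(\kappa m).$$
While $E>0$, these give $\|\dot x\|\le-\sqrt{\kappa/\lambda_2}\,\frac d{dt}\sqrt E$. Hence $\ell_v\le\sqrt{\kappa E(x(0))/\lambda_2}$.

## VII. Conclusions

For a scalar variable and a connected undirected graph, the distance travelled by each agent of the ZGS flow is bounded in terms of the graph and the local minimizers alone. We obtained a sharp effective-resistance bound and a polynomial bound that is uniform in the edge weights. The triggering laws of [3] lose this property, while a one-sided sector law retains it.

For arbitrary weights, we have located the worst ratio of path length to initial spread only between $N-1$ and $O(N^3\log^2N)$. Whether it equals $N-1$ remains open.

## References

[1] J. Lu and C. Y. Tang, "Zero-gradient-sum algorithms for distributed convex optimization: The continuous-time case," *IEEE Transactions on Automatic Control*, vol. 57, no. 9, pp. 2348–2354, 2012.

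[2] W. Chen and W. Ren, "Event-triggered zero-gradient-sum distributed consensus optimization over directed networks," *Automatica*, vol. 65, pp. 90–97, 2016.

[3] W. Du, X. Yi, J. George, K. H. Johansson, and T. Yang, "Distributed optimization with dynamic event-triggered mechanisms," in *Proceedings of the IEEE Conference on Decision and Control*, 2018.

[4] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Transactions on Automatic Control*, vol. 58, no. 1, pp. 214–218, 2013.

[5] B. Chazelle, "The total $s$-energy of a multiagent system," *SIAM Journal on Control and Optimization*, vol. 49, no. 4, pp. 1680–1706, 2011.

[6] B. Chazelle, "A sharp bound on the $s$-energy and its applications to averaging systems," arXiv:1802.01207, 2018.

[7] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements," arXiv preprint, 2019.

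[8] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *Journal of Machine Learning Research*, vol. 22, 2021.

[9] D. Coppersmith, P. Tetali, and P. Winkler, "Collisions among random walks on a graph," *SIAM Journal on Discrete Mathematics*, vol. 6, no. 3, pp. 363–374, 1993.

[10] L. Levine and Y. Peres, "Scaling limits for internal aggregation models with multiple sources," *Journal d'Analyse Mathématique*, vol. 111, pp. 151–219, 2010.

[11] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[12] E. Garcia, Y. Cao, H. Yu, P. Antsaklis, and D. Casbeer, "Decentralised event-triggered cooperative control with limited communication," *International Journal of Control*, vol. 86, no. 9, pp. 1479–1488, 2013.

[13] C. Nowzari and J. Cortés, "Distributed event-triggered coordination for average consensus on weight-balanced digraphs," *Automatica*, vol. 68, pp. 237–244, 2016.
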